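# ONLINE MINIMUM MULTICAST CONGESTION – OFFLINE QUALITY WITH FEW REROUTINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Terminals of multicast requests arrive one at a time in an undirected network with $m$ unit-capacity edges and never leave. Every request must be connected by a Steiner tree at all times, and replacing a tree counts as one rerouting. We give a randomized online algorithm with expected polynomial running time that keeps the maximum edge congestion within $(1+\varepsilon)r\,\mathrm{OPT}+O(\varepsilon^{-1}\ln m)$, where $r$ is the ratio of a minimum Steiner tree approximation. For fixed $\varepsilon$ and any sequence of $t$ arrivals chosen in advance, the expected amortized number of reroutings per arrival is $(\ln mt)^{O(\ln\ln mt)}$. To our knowledge, no constant ratio with a subpolynomial number of reroutings was known before, even for paths, where $r=1$. For ratios below $3/2$ we show that $\Omega(\ln m/\ln\ln m)$ reroutings per request are necessary, and $\Omega(\sqrt m)$ if the network is directed or if requests may leave.

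**Keywords.** Combinatorial optimization, online algorithms, multicast routing, recourse.

**Mathematics Subject Classification.** 68W27, 68W25, 90C27.

## 1. Introduction

Let $G=(V,E)$ be an undirected network. A *multicast request* is a set $S\subseteq V$ of terminals, and it is served by a Steiner tree for $S$. The minimum multicast congestion problem asks for one tree per request such that the largest number of trees through an edge is small.

In a running network the requests are not known beforehand. If trees are never changed, a logarithmic factor in the congestion is unavoidable. If the problem is solved afresh after each arrival, every existing connection may be disturbed each time. We ask how many trees have to be rerouted in order to keep the offline guarantee at all times.

### 1.1. Previous work

Offline, Vempala and Vöcking [22] obtained an $O(\log n)$-approximation, and Carr and Vempala [9] obtained congestion $O(\mathrm{OPT}+\log n)$. The combinatorial algorithms of Jansen and Zhang [14] and of Baltz and Srivastav [3] reach $(1+\varepsilon)r\,\mathrm{OPT}+O(\ln m)$ for fixed $\varepsilon$.

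Our question comes from the experiments in [3]. They compare an online algorithm with a heuristic that inserts the requests one by one and then reroutes them repeatedly. The online congestion is larger by factors between two and nine. The heuristic comes close to the computed dual values, in most instances within ten rounds.

Without rerouting, Aspnes *et al.* [1] achieve the competitive ratio $O(\log n)$, which is optimal even for paths in undirected grids [4]. Awerbuch *et al.* [2] retain this ratio under departures with $O(\log n)$ reroutings per request. One can also keep the $k$ requests in $c$ blocks in the manner of Bentley and Saxe [5] and route each block offline. This loses a factor $c$ and costs $O(ck^{1/c})$ reroutings per request.

For flows with a single sink, Gupta, Kumar and Stein [12] stay within a factor $2+\varepsilon$ of the capacities, and Krishnaswamy, Li and Suriyanarayana [15] within $1+\varepsilon$. The closest general result is due to Bhattacharya, Buchbinder, Levin and Saranurak [6]. They maintain a $(1+\varepsilon)$-feasible solution of a growing packing and covering system in $N$ variables. The total movement is $O(\varepsilon^{-1}\|x^*\|_1\log(N/\varepsilon))$, where $x^*$ is any solution of the final system.

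Applied to routing with one variable per request and edge, this bound is proportional to the total *length* of the optimal routes. That length can be polynomial per request. Theorem 3.1 shows that in directed networks a polynomial number of reroutings is indeed necessary. For the different objective of total edge cost with few changes, see [18].

### 1.2. Our results

In Section 2 we show that in undirected networks the length of the routes does not matter. Assume that terminals only arrive and that the input does not depend on our random choices. Then, for fixed $\varepsilon$, the offline bound of [3, 14] can be maintained with $\exp(O((\ln\ln mt)^2))$ expected amortized reroutings per arrival (Theorem 2.3). For requests of bounded size, and in particular for paths, the congestion is $(1+\varepsilon)\mathrm{OPT}+O(\varepsilon^{-1}\ln m)$.

The proof has two main parts.

The first is a repair procedure for fractional flows. New demand follows an optimal routing until it has spread out enough to be carried by a small reserve of capacity. The flow that it displaces is treated in the same way. A geometric average over the stages of this cascade has almost no extra congestion. The procedure is cheap as long as the routes cross no small cut with many terminals behind it.

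The second part enforces this condition. Such cuts are *pinned*, and routes are split where they cross them. The pinned cuts have small total capacity, so the crossing points can be learned by multiplicative updates with few changes.

We use several known ideas. The reserve is managed with Räcke's hierarchical decomposition [20]. The multiplicative updates and their entropy analysis follow Littlestone [17] and [6]. Repairs are scheduled by a binary counter as in [5]. The rounding combines that of Raghavan and Thompson [21] with a resampling rule adapted from Geulen, Vöcking and Winkler [11].

Section 3 contains the lower bounds for ratios below $3/2$. We leave open whether a polylogarithmic number of reroutings suffices for a constant ratio. Our algorithm differs from the heuristic of [3], about which we prove nothing.

### 1.3. Notations

The graph $G$ is connected and has $n$ nodes and $m\ge2$ edges. Parallel edges are allowed. In *step* $t=1,2,\dots$ one node opens a new request or joins an existing request $S_i$. A superscript $(t)$ refers to the end of step $t$.

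After each step the algorithm must hold a Steiner tree $T_i$ for every $S_i$, and $c_{\max}$ is the maximum number of these trees on one edge. Any change of one tree in one step is one *rerouting*, whatever the size of the tree.

We are given a deterministic polynomial-time $r$-approximation, $1\le r\le2$, for minimum Steiner trees in arbitrary graphs. Any constant $r>\ln4$ is possible [8], and $r=1$ is possible for requests of bounded size [10]. Arithmetic on reals has unit cost. We fix $\varepsilon\in(0,1]$ and put $\eta:=\varepsilon/24$.

A *link* is a set of two nodes, adjacent or not. A *demand* is a nonnegative function on the links. A *flow* $f$ is a nonnegative function on the paths of $G$ with at least one edge. It *routes* the demand $\operatorname{dem}(f)$, whose value at a link is the total flow on the paths with these two ends. The flow through an edge $e$ is $c_f(e)$, and the *congestion* of $f$ is $\max_e c_f(e)$.

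For $U\subseteq V$ let $\delta(U)$ be the set of edges leaving $U$. For a demand $y$ let $y[U]$ be its sum over the links with at least one node in $U$. We write $\|\cdot\|$ for the $\ell_1$-norm, $\langle\cdot,\cdot\rangle$ for the inner product, and $l(F):=\sum_{a\in F}l(a)$. For a sequence of vectors we put
$$\operatorname{var}_t(v):=\sum_{s=1}^t\|v^{(s)}-v^{(s-1)}\|,\qquad v^{(0)}:=0 .$$

## 2. An online algorithm

### 2.1. LP formulation and tools

Let $\mathcal T_i$ be the set of Steiner trees for $S_i$. We denote by $\mathrm{OPT}$ the value of

$$
\begin{array}{lll}
\text{(LP)} & \min z & \\
\text{s.t.}& \sum_{T\in\mathcal T_i}c_i(T)=1 & \text{for all } i,\\
& \sum_i\sum_{T\in\mathcal T_i:\,e\in T}c_i(T)\le z & \text{for all } e\in E,\\
& c_i(T)\ge0 & \text{for all } i \text{ and } T\in\mathcal T_i .
\end{array}
$$

It is a lower bound on the integral optimum. Moreover, $\mathrm{OPT}^{(t)}$ is nondecreasing in $t$ and at most $t$.

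Programs of this kind are solved approximately by the method of Plotkin, Shmoys and Tardos [19]; see [3] for approximate oracles. We need the following form.

**Lemma 2.1.** *Let $X$ be a finite set with capacities $u>0$. Let $\mathcal F_1,\dots,\mathcal F_p$ be nonempty families of subsets of $X$ with demands $d_j>0$, and put $\omega:=\sum_jd_j/\min_au(a)$. Suppose that, for any lengths on $X$, an oracle finds an $r$-approximately shortest member of each family. With a number of operations and oracle calls polynomial in $|X|,p,\omega,\eta^{-1}$, one can find either*

*(i) distributions of random sets $F_j\in\mathcal F_j$ with $\sum_jd_j\Pr[a\in F_j]\le(1+\eta)r\,u(a)$ for all $a\in X$, or*

*(ii) lengths $l\ge0$ with $\langle l,u\rangle=1$ and $\sum_jd_j\min_{F\in\mathcal F_j}l(F)\ge1$.*

*Proof.* We proceed in rounds. Let $z(a)$ be the demand assigned to $a$ so far, divided by $u(a)$. Put
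$$\Psi:=\sum_a\exp\Big(\frac{\eta z(a)}{2\omega}\Big),\qquad l(a):=\frac{1}{u(a)\Psi}\exp\Big(\frac{\eta z(a)}{2\omega}\Big).$$
Let $F_j$ be the answers of the oracle for $l$. If $\sum_jd_jl(F_j)\ge r$, then (ii) holds.

Otherwise assign $d_j$ to all elements of $F_j$, for every $j$. Each $z(a)$ grows by at most $\omega$. By convexity, $\Psi$ grows by a factor of at most $1+(\exp(\eta/2)-1)r/\omega$. After $q$ rounds we therefore have
$$\frac{z(a)}q\le\frac{2\omega\ln|X|}{\eta q}+\Big(1+\frac\eta2\Big)r .$$
For $q>4\omega\eta^{-2}\ln|X|$, the answers of a uniformly random round satisfy (i). □

The next theorem is where we need an undirected network. It is due to Räcke [20], and polynomial-time constructions with the stated bounds are given in [7, 13].

**Theorem 2.2** ([7, 13, 20]). *One can compute in polynomial time a family of nonempty proper subsets of $V$, called clusters, and numbers $1\le h=O(\ln n)$ and $1\le\rho=O(\ln^4n)$ with the following properties.*

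*a) Each node lies in at most $h$ clusters.*

*b) Let $b$ be a demand such that, for every cluster $U$, the links separated by $U$ have total demand at most $|\delta(U)|$. Then a flow of congestion at most $\rho$ that routes $b$ can be found in polynomial time.*

We fix such a family. Here is our main result.

**Theorem 2.3.** *There is a randomized online algorithm for arriving terminals in undirected networks with the following properties. For every input sequence fixed in advance and every $t$,*

*a) with probability one, $c_{\max}^{(t)}\le(1+\varepsilon)r\,\mathrm{OPT}^{(t)}+O(\varepsilon^{-1}\ln m)$;*

*b) the expected number of reroutings in the first $t$ steps is at most*
$$t\cdot L^{O(\varepsilon^{-1}\ln L)},\qquad\text{where } L:=\varepsilon^{-1}\ln(4mt);$$

*c) the expected running time of these steps is polynomial in $m$, $t$ and $\varepsilon^{-1}$.*

Until the proof of this theorem we consider one *run*. A run is given a bound $K$ on the number of steps and a guess $\lambda\ge1$ for $\mathrm{OPT}$.

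### 2.2. Tracking the fractional optimum

All procedures in this subsection are deterministic.

#### 2.2.1. *Repairing a flow*

**Definition 2.4.** A flow $g$ routing $y$ is *$(\lambda,\Lambda)$-light* if its congestion is at most $\lambda$, and
$$y[U]\le\Lambda\lambda|\delta(U)|$$
holds for every cluster $U$ whose cut $\delta(U)$ is met by a path of $g$ with at least two edges.

Any part of the demand of a light flow can be routed so that it interferes noticeably with only a comparable amount of other flow.

**Lemma 2.5.** *Let $g$ be a $(\lambda,\Lambda)$-light flow routing $y$, let $0\le d\le y$, and let $\gamma>0$. In polynomial time one can find a flow $g'$ routing $d$ and a set $B\subseteq E$ such that*

*a) $c_{g'}(e)\le(1+2\gamma)\lambda$ for $e\in B$, and $c_{g'}(e)\le2\gamma\lambda$ for $e\notin B$;*

*b) if $f$ is any flow with $\operatorname{dem}(f)\le y$ and congestion at most $\mu\lambda$, then the paths of $f$ that meet $B$ carry at most $3h\rho(\mu+\Lambda)\|d\|/\gamma$ units.*

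*Proof.* Scale $g$ down, link by link, so that it routes $d$. Write the result as $g_1+g_2$, where $g_1$ is the part on one-edge paths. We keep $g_1$ and put $B_1:=\{e\mid c_{g_1}(e)>\gamma\lambda\}$. Then
$$|B_1|\le\frac{\|d\|}{\gamma\lambda}.\tag{1}$$

From $g_2$ we build an auxiliary demand $b$, initially zero. Call a cluster $U$ *full* if the links it separates have total $b$-demand $\gamma\lambda|\delta(U)|/\rho$. Call a node *blocked* if it lies in a full cluster. Treat the paths $P$ of $g_2$ one after another, as follows.

- If $P$ has at most one unblocked node, keep its remaining flow on $P$.
- Otherwise let $u$ and $v$ be its first and last unblocked nodes. Take flow off $P$, keep it on the two end pieces up to $u$ and from $v$ on, and add the same amount to $b(\{u,v\})$. Stop when the flow on $P$ is used up or a new cluster becomes full. In the latter case treat $P$ again.

No full cluster separates $u$ from $v$, so no cluster exceeds its limit. Each repetition is caused by a new full cluster, so there are at most $hn$ repetitions.

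By Theorem 2.2 we can route $b$ with congestion at most $\gamma\lambda$. Use this flow to join the end pieces, and shorten the resulting walks to paths. Together with the paths kept whole and with $g_1$, this gives $g'$.

Let $\mathcal U$ be the final family of full clusters. Let $B_2$ be the set of edges with a blocked end, and put $B:=B_1\cup B_2$. The flow that we kept is dominated by $g$ on every edge, and its part coming from $g_2$ lies in $B_2$. This proves a).

A link is separated by at most $2h$ clusters, and $\|b\|\le\|d\|$. Hence
$$\sum_{U\in\mathcal U}|\delta(U)|\le\frac{2h\rho\|d\|}{\gamma\lambda}.\tag{2}$$
Since $G$ is connected, every limit is positive. Thus each $U\in\mathcal U$ separates two nodes of a path of $g_2$, and lightness gives $y[U]\le\Lambda\lambda|\delta(U)|$.

A path that meets $B_2$ visits some $U\in\mathcal U$. It either uses an edge of $\delta(U)$ or has its ends in $U$. So the flow of $f$ on paths meeting $B$ is at most
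$$\mu\lambda|B_1|+\sum_{U\in\mathcal U}(\mu+\Lambda)\lambda|\delta(U)| .$$
Now b) follows from (1) and (2). □

Let $\alpha>1$ and $0<\gamma<1$. Put $J:=\lceil\log_\alpha(1/\gamma)\rceil$ and
$$p_j:=(\alpha-1)\alpha^{-j-1}\quad(0\le j<J),\qquad p_J:=\alpha^{-J}.$$
These weights sum to one, and
$$p_j=(\alpha-1)\sum_{i>j}p_i\qquad\text{for } j<J.\tag{3}$$

The following routine receives an old flow $f$ and a $(\lambda,\Lambda)$-light flow $g$ routing the new demand $y$.

**Algorithm 2.6** (Repair$(f,g)$).

> scale $f$ down, link by link, to a flow $\bar f$ routing $\min\{y,\operatorname{dem}(f)\}$
> **for** $j:=0$ **to** $J$
> &emsp; $f_j:=$ the part of $\bar f$ on paths that avoid $B_0\cup\dots\cup B_{j-1}$
> &emsp; $d_j:=y-\operatorname{dem}(f_j)$
> &emsp; $(g'_j,B_j):=$ the output of Lemma 2.5 for $g$, $d_j$ and $\gamma$
> **return** $f':=\sum_{j=0}^Jp_j(f_j+g'_j)$

**Lemma 2.7.** *Suppose that $f$ has congestion at most $\mu\lambda$, where $\mu\ge\alpha$, and put $\Gamma:=4h\rho(\mu+\Lambda)/\gamma$. Then $f'$ routes $y$, has congestion at most $(\mu+3\gamma)\lambda$, and satisfies*
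$$\|f'-f\|\le2\Gamma^J\,\|y-\operatorname{dem}(f)\| .$$

*Proof.* Each flow $f_j+g'_j$ routes $y$, so $f'$ does too.

An edge that lies in none of the sets $B_j$ has load at most $(\mu+2\gamma)\lambda$ in all these flows. For any other edge $e$, let $j$ be the first index with $e\in B_j$. By Lemma 2.5 a) and the definition of $f_i$,
$$\frac{c_{f_i+g'_i}(e)}\lambda\le2\gamma+\begin{cases}\mu&\text{if } i<j,\\ \mu+1&\text{if } i=j,\\ 1&\text{if } i>j.\end{cases}$$
Averaging gives
$$\frac{c_{f'}(e)}\lambda\le\mu+2\gamma+\Big(p_j-(\mu-1)\sum_{i>j}p_i\Big).$$
For $j<J$ the bracket is nonpositive by (3), since $\mu\ge\alpha$. For $j=J$ it equals $\alpha^{-J}\le\gamma$. This proves the congestion bound.

The flow $f_j-f_{j+1}$ is a part of $\bar f$ on paths meeting $B_j$. Lemma 2.5 b) therefore yields $\|d_{j+1}\|\le\Gamma\|d_j\|$. Since $\|\bar f-f_j\|\le\|d_j\|=\|g'_j\|$, we get
$$\|f_j+g'_j-\bar f\|\le2\|d_j\|\le2\Gamma^J\|d_0\|\qquad\text{for all } j .$$
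The same bound holds for the average $f'$. Finally, $\|f-\bar f\|+\|d_0\|=\|y-\operatorname{dem}(f)\|$. □

#### 2.2.2. *Scheduling the repairs*

Each repair may raise the congestion slightly, so we avoid long chains of repairs. Let $\pi(t)$ be obtained from $t$ by clearing its lowest nonzero binary digit. Put
$$D:=\lfloor\log_2K\rfloor+1,\qquad\gamma:=\frac\eta{3D},\qquad\Gamma:=\frac{4h\rho(\alpha+\eta+\Lambda)}\gamma .$$

**Theorem 2.8.** *Let $(\lambda,\Lambda)$-light flows $g^{(1)},g^{(2)},\dots$ routing $y^{(1)},y^{(2)},\dots$ be presented online. Put $f^{(0)}:=0$ and $f^{(t)}:=\mathrm{Repair}(f^{(\pi(t))},g^{(t)})$. For every $t\le K$, the flow $f^{(t)}$ routes $y^{(t)}$ with congestion at most $(\alpha+\eta)\lambda$, and*
$$\operatorname{var}_t(f)\le4D\,\Gamma^J\operatorname{var}_t(y).$$

*Proof.* If $t$ has $j$ nonzero binary digits, then induction and Lemma 2.7 bound the congestion of $f^{(t)}$ by $(\alpha+3\gamma j)\lambda$. This is at most $(\alpha+\eta)\lambda$, because $j\le D$.

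Consider the tree on $\{0,\dots,t\}$ in which $\pi(s)$ is the parent of $s$. The subtree rooted at any $s$ is an interval of integers. Hence the tree walk that visits $0,1,\dots,t$ in this order uses each tree edge at most twice. By the triangle inequality and Lemma 2.7,
$$\operatorname{var}_t(f)\le2\sum_{s=1}^t\|f^{(s)}-f^{(\pi(s))}\|\le4\Gamma^J\sum_{s=1}^t\|y^{(s)}-y^{(\pi(s))}\| .$$
The intervals $(\pi(s),s]$ have at most $D$ different lengths, and those of equal length are disjoint. So the last sum is at most $D\operatorname{var}_t(y)$. □

The number of paths that a repair adds to the support is polynomial in $m$, $J$ and the support size of $g$. Since at most $D$ repairs lead to $f^{(t)}$, all supports remain of polynomial size.

#### 2.2.3. *From trees to light flows*

We now replace the multicast requests by a slowly changing demand that is routed by a light flow. Put
$$\xi:=\frac{\eta^2}{Kn^2},\qquad Z:=\frac{12}{\eta^2}\ln\frac1\xi,\qquad\Lambda:=2hZ,$$
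$$\theta:=(1+\eta)^3r,\qquad\lambda':=(1+\eta)^3\lambda .$$

We maintain a growing family of *pinned* clusters, initially empty. Let $E^*$ be the union of their cuts. A path is *admissible* if it is a single edge or avoids $E^*$. A link is *admissible* if an admissible path joins its nodes. Initially all links are admissible, and links between adjacent nodes always remain so. A *skeleton* for $S_i$ is a set of admissible links that forms a connected graph containing $S_i$.

For every index $i\le K$ and every link $a$ we keep a number $x_i(a)$, initially $\xi$. It stays in $[\xi,1]$ while $a$ is admissible and is zero afterwards. Put $y:=\sum_ix_i$. Lemma 2.1 gives two polynomial-time tests.

**Cover$(i)$**, for $|S_i|\ge2$. Apply the lemma to the family of skeletons for $S_i$, with demand $1$ and capacities $(1+\eta)^2x_i$ on the admissible links. The oracle is the Steiner tree approximation in the graph of admissible links.

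In case (i) the test *succeeds*. It gives a random skeleton that contains each link $a$ with probability at most $\theta x_i(a)$. In case (ii) it *fails*, and the weights $w:=\min\{1,l\}$ satisfy
$$\langle w,x_i\rangle\le(1+\eta)^{-2},\qquad w(F)\ge1\ \text{ for every skeleton } F\text{ for } S_i.\tag{4}$$

**Pack.** Apply the lemma to the families of admissible paths of the admissible links, with demands $y$ and edge capacities $(1+\eta)^2\lambda$. Here the oracle is exact.

In case (i) the test succeeds. It gives a flow $g$ on admissible paths that routes $y$ with congestion at most $\lambda'$. In case (ii) it fails. We then rescale to $l(E)=1$ and let $w(a)\le1$ be the length of a shortest admissible path for $a$. These weights satisfy
$$\langle w,y\rangle\ge(1+\eta)^2\lambda.\tag{5}$$

The next routine is called after the arrival in step $t$. The variable *count* is zero at the start of the run.

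**Algorithm 2.9** (UpdateLinks).

> **repeat**
> &emsp; **if** some unpinned cluster $U$ has $y[U]>\Lambda\lambda|\delta(U)|$ **then**
> &emsp;&emsp; pin $U$, and set $x_i(a):=0$ for all $i$ and all inadmissible $a$
> &emsp; **else if** Cover$(i)$ fails for some $i$, with weights $w$, **then**
> &emsp;&emsp; $x_i(a):=\min\{1,\ x_i(a)(1+\eta w(a))\}$ for all admissible $a$
> &emsp;&emsp; $\mathit{count}:=\mathit{count}+1$
> &emsp; **else if** Pack fails, with weights $w$, **then**
> &emsp;&emsp; $x_i(a):=\max\{\xi,\ x_i(a)/(1+\eta w(a))\}$ for all $i$ and all admissible $a$
> &emsp;&emsp; $\mathit{count}:=\mathit{count}+1$
> &emsp; **else return** $g$ and the skeleton distributions
> &emsp; **if** $\mathit{count}>Zt$ **then** abort the run

Up to step $t$ there are at most $hn$ pinnings and $Zt+1$ updates, so the running time is polynomial.

**Theorem 2.10.** *If* UpdateLinks *aborts in step $t$, then $\mathrm{OPT}^{(t)}>\lambda$. If it returns, then $g^{(t)}$ is a $(\lambda',\Lambda)$-light flow routing $y^{(t)}$, and*
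$$\operatorname{var}_t(y)\le\operatorname{var}_t(x)\le2Zt .$$

The proof rests on two lemmas. The first bounds the pinned capacity by the number of updates. The second bounds the number of updates by the pinned capacity.

**Lemma 2.11.** *Up to the end of step $t$, or up to an abort in that step, the initial values and all increases of the numbers $x_i(a)$ sum to at most $Zt$. Moreover, $\lambda|E^*|\le t$.*

*Proof.* The initial values sum to at most $Kn^2\xi/2=\eta^2/2$. Only a failure of Cover causes increases, and by (4) they total at most $\eta$ per failure. The whole sum is thus at most $\eta^2/2+\eta(Zt+1)\le Zt$.

Let $\bar y(a)$ be the largest value that $y(a)$ has taken, so that $\|\bar y\|\le Zt$. Every pinned cluster has $\bar y[U]>\Lambda\lambda|\delta(U)|$. A link meets at most $2h$ clusters. Hence
$$\Lambda\lambda|E^*|\le\sum_{U\text{ pinned}}\bar y[U]\le2hZt=\Lambda t.\qquad\square$$

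**Lemma 2.12.** *If $\mathrm{OPT}^{(t)}\le\lambda$, then $\mathit{count}\le Zt$ throughout step $t$.*

*Proof.* Regard an optimal solution of (LP) for step $t$ as a family of random Steiner trees $T_i^*$. The expected number of these trees on any edge is at most $\lambda$.

At any moment of steps $1,\dots,t$, cut $T_i^*$ at the nodes of $S_i^{(t)}$, at its nodes of degree at least three, and at both ends of each of its edges in the current set $E^*$. The pieces are admissible paths. Their pairs of ends are distinct links, which form a skeleton for $S_i^{(t)}$ and hence for the current set $S_i$.

Let $x_i^*(a)\in[0,1]$ be the probability that $a$ belongs to this skeleton. Put $x_i^*:=0$ if $|S_i^{(t)}|\le1$. We use the potential
$$\Phi:=\sum_i\ \sum_{a\text{ admissible}}\big(x_i(a)-x_i^*(a)\ln x_i(a)\big).$$
All its terms are nonnegative. Initially $T_i^*$ has at most $2|S_i^{(t)}|$ pieces, so $\Phi\le1+2t\ln(1/\xi)$.

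*Pinning.* A pinning deletes some terms and changes $x^*$. Each new edge of $E^*$ that lies in $T_i^*$ creates at most three new pieces. So the increases of $x^*$ total at most $3\lambda$ per new edge. Decreases of $x^*$ cannot raise $\Phi$. By Lemma 2.11, all pinnings together raise $\Phi$ by at most
$$3\lambda|E^*|\ln(1/\xi)\le3t\ln(1/\xi).$$

*Failure of* Cover$(i)$. Each term of $\Phi$ is nondecreasing in $x_i(a)$ on $[1,\infty)$, so the truncation at $1$ can only help. By (4) we have $\langle w,x_i^*\rangle\ge1$. Also, $\ln(1+\eta w(a))\ge\eta w(a)/(1+\eta)$. Hence $\Phi$ changes by at most
$$\eta\langle w,x_i\rangle-\frac\eta{1+\eta}\langle w,x_i^*\rangle\le\frac\eta{(1+\eta)^2}-\frac\eta{1+\eta}\le-\frac{\eta^2}2 .$$

*Failure of* Pack. The pieces of $T_i^*$ are edge-disjoint admissible paths. Therefore
$$\sum_i\langle w,x_i^*\rangle\le\sum_i\mathbb E\,[l(T_i^*)]\le\lambda\,l(E)=\lambda .$$
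The truncation at $\xi$ raises each term by at most $\xi$, hence $\Phi$ by at most $\eta^2/2$. By (5) and $\lambda\ge1$, the change of $\Phi$ is at most
$$-\frac\eta{1+\eta}\langle w,y\rangle+\eta\sum_i\langle w,x_i^*\rangle+\frac{\eta^2}2\le-\eta^2\lambda+\frac{\eta^2}2\le-\frac{\eta^2}2 .$$

Since $\Phi\ge0$, we conclude that
$$\mathit{count}\cdot\frac{\eta^2}2\le1+5t\ln\frac1\xi\le6t\ln\frac1\xi .$$
This is the claim. □

*Proof of Theorem 2.10.* The statement about aborts is Lemma 2.12.

On return, every unpinned cluster satisfies $y[U]\le\Lambda\lambda|\delta(U)|\le\Lambda\lambda'|\delta(U)|$. Paths of $g$ with at least two edges meet no pinned cut. Hence $g$ is $(\lambda',\Lambda)$-light.

The decreases of a nonnegative variable cannot exceed its initial value plus its increases. So Lemma 2.11 gives $\operatorname{var}_t(x)\le2Zt$. The bound $\operatorname{var}_t(y)\le\operatorname{var}_t(x)$ follows from the triangle inequality. □

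### 2.3. Maintaining integral trees

We pass the flows $g^{(t)}$ to Theorem 2.8, with $\lambda'$ in place of $\lambda$, and obtain flows $f^{(t)}$. They are shared among the requests as follows. For a path $P$ whose ends form the link $a$, put
$$z_i(P):=x_i(a)\,\frac{f(P)}{y(a)},$$
with $z_i(P):=0$ if $y(a)=0$. Then $\sum_iz_i=f$.

Let primes denote the values one step later. We claim that
$$\sum_i\|z_i'-z_i\|\le2\|x'-x\|+\|f'-f\|.\tag{6}$$
It suffices to consider the paths of one link $a$. If $y(a)$ or $y'(a)$ vanishes, they contribute exactly $\sum_i|x_i'(a)-x_i(a)|$ to the left side. Otherwise they contribute at most
$$\sum_i|x_i'(a)-x_i(a)|+y(a)\sum_P\Big|\frac{f'(P)}{y'(a)}-\frac{f(P)}{y(a)}\Big| .$$
The second term is at most $|y'(a)-y(a)|+\sum_P|f'(P)-f(P)|$, and (6) follows.

To *draw a bundle* for $S_i$, sample a skeleton from the distribution given by Cover$(i)$. For each of its links $a$, choose one path $P$ with these ends, with probability $f(P)/y(a)$. The bundle $\mathcal B_i$ is the set of chosen paths; it is empty if $|S_i|=1$. Its union connects $S_i$, and
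$$\Pr[P\in\mathcal B_i]\le\theta z_i(P).\tag{7}$$

In step $t$ every request executes the following rule with its own independent random choices.

**Algorithm 2.13** (LazyRounding).

> $\Delta:=\|z_i^{(t)}-z_i^{(t-1)}\|$
> **if** $S_i$ has changed **then** $\kappa:=1$ **else** $\kappa:=\min\{1,\,2\theta\Delta/\eta\}$
> mark the request with probability $\kappa$
> **for** $P\in\mathcal B_i$
> &emsp; mark the request with probability $\max\{0,\ 1-z_i^{(t)}(P)/z_i^{(t-1)}(P)\}$
> **if** the request is marked **then**
> &emsp; draw a new bundle $\mathcal B_i$, and let $T_i$ be a Steiner tree for $S_i$ in its union

**Lemma 2.14.** *After every step, $\Pr[P\in\mathcal B_i]\le(1+\eta)\theta z_i(P)$ for all paths $P$. A request that has not changed is marked with probability at most $4\theta\Delta/\eta$.*

*Proof.* We use induction on $t$. If $\kappa=1$, the first claim is (7) and the second is trivial.

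Let $\kappa<1$. By the induction hypothesis, the paths of the old bundle mark the request with probability at most $(1+\eta)\theta\Delta\le\eta\kappa$. So the request is marked with probability at most $(1+\eta)\kappa$, which gives the second claim.

The probability that the request is unmarked and $P$ is in the old bundle is at most $(1-\kappa)(1+\eta)\theta z_i^{(t)}(P)$. By (7), the probability that it is marked and $P$ is in the new bundle is at most $(1+\eta)\kappa\,\theta z_i^{(t)}(P)$. Adding these two bounds proves the first claim. □

Put
$$M:=(1+\eta)\theta(\alpha+\eta)\lambda',\qquad C:=(1+2\eta)M+\eta^{-1}\ln(2m^2).$$
Call a step *bad* if the trees of LazyRounding have congestion greater than $C$. In a bad step we draw new bundles for all requests, repeatedly, until the corresponding trees have congestion at most $C$. These trees are used for this step only. LazyRounding continues from its own bundles.

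**Lemma 2.15.** *The trees in use have congestion at most $C$. The expected number of reroutings in the first $t$ completed steps of a run is at most*
$$(1+\eta^{-2})\,t+4\theta\eta^{-1}\big(2\operatorname{var}_t(x)+\operatorname{var}_t(f)\big).$$

*Proof.* The input is fixed in advance, so $x$ and $f$ are not random and the trees of LazyRounding are independent. The number $Y_e$ of these trees through an edge $e$ is thus a sum of independent indicators. By Lemma 2.14 and Theorem 2.8, $\mathbb E[Y_e]\le M$. Hence $\mathbb E[\exp(\eta Y_e)]\le\exp((\eta+\eta^2)M)$.

By Markov's inequality and a union bound over the edges, a step is bad with probability at most
$$\frac{\exp(-\eta^2M)}{2m}.$$
The same bound applies to newly drawn bundles, so a bad step needs at most two attempts in expectation.

Every request with at least two terminals occupies an edge. The expected total load is at most $mM$, so there are at most $mM$ such requests. A bad step therefore causes at most $2mM$ additional reroutings. In expectation this is at most $M\exp(-\eta^2M)\le\eta^{-2}$ per step.

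All other reroutings come from marked requests. One request changes in each step. The remaining marks are bounded by Lemma 2.14 and (6). □

*Proof of Theorem 2.3.* Choose $\alpha:=1+\eta$, and start with $K=\lambda=1$. When the step number exceeds $K$, double $K$. When a run aborts, multiply $\lambda$ by $1+\eta$. In either case start a new run, simulate it on all arrivals so far, and adopt its trees once it has completed the current step.

By Theorem 2.10 and the monotonicity of $\mathrm{OPT}$, we always have
$$\lambda\le\max\{1,\ (1+\eta)\mathrm{OPT}^{(t)}\}.$$
Moreover, $(1+2\eta)M\le(1+\eta)^{11}r\lambda$ and $(1+\eta)^{12}\le\exp(\varepsilon/2)\le1+\varepsilon$. So a) follows from Lemma 2.15.

Since $\mathrm{OPT}^{(t)}\le t$ and $K\le2t$, there are $O(\eta^{-1}\ln(2t))$ runs up to step $t$. Their starting times are not random, and each change of run costs at most $t$ reroutings.

Within one run, Theorems 2.8 and 2.10 give
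$$\operatorname{var}(x)\le2Zt,\qquad\operatorname{var}(f)\le8D\Gamma^JZt .$$
By Lemma 2.15 the run causes $O(\eta^{-1}DZ\Gamma^Jt)$ reroutings in expectation. The numbers $\eta^{-1},D,Z,\gamma^{-1},\Gamma$ are all $L^{O(1)}$, and
$$J=\lceil\log_{1+\eta}(1/\gamma)\rceil=O(\varepsilon^{-1}\ln L).$$
This proves b). All routines take expected polynomial time, which gives c). □

The same tools give a polylogarithmic number of reroutings at a weaker ratio. They also handle departures in well-connected networks. Let $\operatorname{vol}(U)$ denote the sum of the degrees in $U$.

**Corollary 2.16.** *Let the input sequence be fixed in advance.*

*a) For arrivals only and fixed $\tau\in(0,1]$, congestion $O((\mathrm{OPT}^{(t)}+1)\ln^\tau(4mt)+\ln m)$ can be maintained with $(\ln4mt)^{O(1/\tau)}$ expected amortized reroutings per step.*

*b) Suppose that $|\delta(U)|\ge\varphi\min\{\operatorname{vol}(U),\operatorname{vol}(V\setminus U)\}$ for all $U\subseteq V$. In each of $K$ steps let a two-terminal request arrive or depart, where $K$ and an upper bound $\lambda\ge1$ on all $\mathrm{OPT}^{(t)}$ are known. Then congestion $(1+\varepsilon)\lambda+O(\varepsilon^{-1}\ln m)$ can be maintained with $(L/\varphi)^{O(\varepsilon^{-1}\ln L)}$ expected amortized reroutings per step, where $L=\varepsilon^{-1}\ln(4mK)$.*

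*Proof.* a) Repeat the last proof with $\varepsilon=1$ and $\alpha=\ln^\tau(4mK)$. Then $J=O(1/\tau)$.

b) By the theorem of Leighton and Rao [16], every demand whose total at each node is at most its degree can be routed with congestion $O(\varphi^{-1}\ln n)$. We may therefore use the singletons as clusters, with $h=1$ and $\rho=O(\varphi^{-1}\ln n)$. For these clusters every flow of congestion at most $\lambda'$ is $(\lambda',1)$-light.

Omit UpdateLinks. While request $i$ is present, let $x_i$ be the indicator of the link $S_i$ and use the skeleton $\{S_i\}$. Otherwise let $x_i$ be zero and the bundle empty. Let $g$ be an optimal fractional routing. Then $\operatorname{var}_t(x)\le t$, and the claim follows from Theorem 2.8 and Lemma 2.15 with $\alpha=1+\eta$. □

## 3. Lower bounds

The bounds in this section use only two-terminal requests and hold without any restriction on running time.

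**Theorem 3.1.** *Fix $0\le\tau<1/2$. Consider a possibly randomized online algorithm that always keeps $c_{\max}\le(1+\tau)\mathrm{OPT}+b(G)$, where $b(G)$ depends only on the network. For infinitely many $m$ there are a network with $m$ edges and a fixed input sequence on which the expected number of reroutings per request is*

*a) $\Omega(\ln m/\ln\ln m)$, for undirected networks and arrivals only;*

*b) $\Omega(\sqrt m)$, for undirected networks with arrivals and departures;*

*c) $\Omega(\sqrt m)$, for directed networks and arrivals only.*

*If $b(G)$ is polynomial in $m$, then so is the length of the sequence.*

*Proof.* Fix $\tau'\in(\tau,1/2)$. Once the network is chosen, let $\lambda$ be the least positive integer with $b(G)\le(\tau'-\tau)\lambda$.

Each construction has $k_0$ *base requests* and a number $\nu\in\{1,2\}$. For $j\in\{1,\dots,q\}$ and $\sigma\in\{0,1\}$ it has a set $E_{j,\sigma}$ of $\nu k_0/\lambda$ edges and a group of requests called *test* $(j,\sigma)$. The following properties will hold.

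1. For each $j$, every path for a base request uses at least $\nu$ edges of $E_{j,0}$ or at least $\nu$ edges of $E_{j,1}$.
2. Every routing of test $(j,\sigma)$ puts total load at least $\lambda|E_{j,\sigma}|$ on $E_{j,\sigma}$.
3. The base requests together with at most one test for each $j$ can be routed with congestion at most $\lambda$.

Present the base requests first. Later, for some $j$ with no test present, present test $(j,\sigma)$ for a fresh uniform bit $\sigma$.

Before the test, by property 1, an expected number of at least $k_0/2$ base paths use $\nu$ or more edges of $E_{j,\sigma}$. After the test, the congestion is at most $(1+\tau')\lambda$ by property 3. By property 2, at most $\tau'\lambda|E_{j,\sigma}|/\nu=\tau'k_0$ base paths still do so. Hence each test forces $(1/2-\tau')k_0$ reroutings in expectation. By averaging, some fixed choice of the bits attains the expected total.

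*The undirected network.* Let $N\ge4$ be even and $Q:=\mathbb Z_N^{2q}$, with unit vectors $u_{j,\sigma}$. Take nodes $(v,j)$ for $v\in Q$ and $0\le j\le q$. For each $v\in Q$, each $j\ge1$ and each $\sigma$, add a *middle node* of class $(j,\sigma)$, adjacent to
$$(v,j-1),\quad(v,j),\quad(v+u_{j,\sigma},j-1),\quad(v+u_{j,\sigma},j).$$
Let $E_{j,\sigma}$ consist of the $4|Q|$ edges at the middle nodes of class $(j,\sigma)$. The base requests are $2\lambda$ copies of $\{(v,0),(v,q)\}$ for each $v$. Thus $k_0=2\lambda|Q|$, and we take $\nu=2$. For every $j$, a base path passes through a middle node of class $(j,0)$ or $(j,1)$. This is property 1.

The vector $u_{j,\sigma}$ splits $Q$ into $|Q|/N$ cycles. Choose two antipodal points $v,v'$ on each cycle. For each such pair, test $(j,\sigma)$ contains $2\lambda$ copies of $\{(v,j-1),(v',j-1)\}$ and $2\lambda$ copies of $\{(v,j),(v',j)\}$. These are $2k_0/N$ requests in all.

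Coordinate $(j,\sigma)$ changes only when a path passes a middle node of that class, and then by at most one. So every test path uses at least $N$ edges of $E_{j,\sigma}$. The total load is at least $2k_0=\lambda|E_{j,\sigma}|$, which is property 2.

For property 3, send $\lambda$ copies of each test pair along each half of its cycle, staying on its own level. Let the base requests pass from $(v,j-1)$ to $(v,j)$ through the two common neighbors of a class that is not being tested, $\lambda$ copies through each.

a) Take $N=2q$, so that $m=8q(2q)^{2q}$ and $q=\Theta(\ln m/\ln\ln m)$. Present one test for each $j$. There are $2k_0$ requests and $\Omega(qk_0)$ expected reroutings.

b) Take $q=1$, so that $m=8N^2$. Present $N$ tests, each of which departs before the next one arrives. There are $3k_0$ requests and $\Omega(Nk_0)$ expected reroutings.

c) *The directed network.* Take nodes $v_{i,j}$ for $1\le i\le q$ and $0\le j\le q$. For $1\le i,j\le q$ and $\sigma\in\{0,1\}$, add an arc $e_{i,j,\sigma}$ on two new nodes. Add an arc from $v_{i,j-1}$ to its tail and an arc from its head to $v_{i,j}$. If $i<q$, also add an arc from its head to the tail of $e_{i+1,j,\sigma}$. Then $m=O(q^2)$. Put $E_{j,\sigma}:=\{e_{i,j,\sigma}\mid 1\le i\le q\}$ and $\nu=1$.

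The base requests are $\lambda$ copies of $(v_{i,0},v_{i,q})$ for each $i$, so $k_0=q\lambda$. Test $(j,\sigma)$ consists of $\lambda$ requests from the tail of $e_{1,j,\sigma}$ to the head of $e_{q,j,\sigma}$.

No path can decrease $i$ or $j$. Hence a base path stays in its row and chooses freely between $e_{i,j,0}$ and $e_{i,j,1}$ for each $j$. A test path uses all of $E_{j,\sigma}$. Properties 1–3 follow. One test for each $j$ gives $2k_0$ requests and $\Omega(qk_0)$ expected reroutings. □

## References

[1] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin and O. Waarts, On-line routing of virtual circuits with applications to load balancing and machine scheduling. *J. ACM* **44** (1997) 486–504.

[2] B. Awerbuch, Y. Azar, S. Plotkin and O. Waarts, Competitive routing of virtual circuits with unknown duration. *J. Comput. Syst. Sci.* **62** (2001) 385–397.

[3] A. Baltz and A. Srivastav, Fast approximation of minimum multicast congestion – Implementation versus theory. *RAIRO Oper. Res.* **38** (2004) 319–344.

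[4] Y. Bartal and S. Leonardi, On-line routing in all-optical networks. *Theoret. Comput. Sci.* **221** (1999) 19–39.

[5] J.L. Bentley and J.B. Saxe, Decomposable searching problems I: Static-to-dynamic transformation. *J. Algorithms* **1** (1980) 301–358.

[6] S. Bhattacharya, N. Buchbinder, R. Levin and T. Saranurak, Chasing positive bodies, in *Proc. 64th IEEE FOCS* (2023). arXiv:2304.01889.

[7] M. Bienkowski, M. Korzeniowski and H. Räcke, A practical algorithm for constructing oblivious routing schemes, in *Proc. 15th ACM SPAA* (2003) 24–33.

[8] J. Byrka, F. Grandoni, T. Rothvoß and L. Sanità, Steiner tree approximation via iterative randomized rounding. *J. ACM* **60** (2013) Article 6.

[9] R. Carr and S. Vempala, Randomized metarounding, in *Proc. 32nd ACM STOC* (2000) 58–62.

[10] S.E. Dreyfus and R.A. Wagner, The Steiner problem in graphs. *Networks* **1** (1971) 195–207.

[11] S. Geulen, B. Vöcking and M. Winkler, Regret minimization for online buffering problems using the weighted majority algorithm, in *Proc. 23rd COLT* (2010) 132–143.

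[12] A. Gupta, A. Kumar and C. Stein, Maintaining assignments online: Matching, scheduling, and flows, in *Proc. 25th ACM-SIAM SODA* (2014) 468–479.

[13] C. Harrelson, K. Hildrum and S. Rao, A polynomial-time tree decomposition to minimize congestion, in *Proc. 15th ACM SPAA* (2003) 34–43.

[14] K. Jansen and H. Zhang, An approximation algorithm for the multicast congestion problem via minimum Steiner trees, in *Proc. 3rd Int. Workshop on Approximation and Randomized Algorithms in Communication Networks* (2002) 77–90.

[15] R. Krishnaswamy, S. Li and V. Suriyanarayana, Online unrelated-machine load balancing and generalized flow with recourse, in *Proc. 55th ACM STOC* (2023). arXiv:2211.16216.

[16] T. Leighton and S. Rao, Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM* **46** (1999) 787–832.

[17] N. Littlestone, Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning* **2** (1988) 285–318.

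[18] Y. Long, S. Mahabadi, S. Sarkar and J. Tarnawski, Online Steiner forest with recourse. arXiv:2605.09821 (2026).

[19] S. Plotkin, D. Shmoys and É. Tardos, Fast approximation algorithms for fractional packing and covering problems. *Math. Oper. Res.* **20** (1995) 257–301.

[20] H. Räcke, Minimizing congestion in general networks, in *Proc. 43rd IEEE FOCS* (2002) 43–52.

[21] P. Raghavan and C.D. Thompson, Randomized rounding: A technique for provably good algorithms and algorithmic proofs. *Combinatorica* **7** (1987) 365–374.

[22] S. Vempala and B. Vöcking, Approximating multicast congestion, in *Proc. 10th ISAAC* (1999) 367–372.
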